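# Broadcasting on trees and the Villain clock model with six or more states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random element of $\mathbb Z_q$ is placed at the root of a tree $T$ and passed down the edges, each of which adds independent noise. We take $q\ge6$, and noise that is a sum of independent lazy nearest-neighbor steps or a limit of such sums. This includes the Villain clock model at every temperature. Let $\theta$ be the second eigenvalue of the channel. We prove that on every infinite, locally finite tree the root can be reconstructed if $\theta^2\,\mathrm{br}(T)>1$, and cannot be if $\theta^2\,\mathrm{br}(T)<1$. At equality, finiteness of an effective resistance decides the question. This extends a theorem of Evans, Kenyon, Peres and Schulman for bits. The same conclusions hold for reflected lazy steps on an interval with three or more states. The proof rests on a sharp entropy contraction inequality for a single step of lazy random walk on a cycle.

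## 1. Introduction

Let $T$ be a locally finite tree with root $\rho$ and $n$th level $T_n$. Choose $\sigma_\rho$ uniformly in $\mathbb Z_q$, attach independent noise variables $\xi_e$ to the edges, and set
$$\sigma_v=\sigma_\rho+\sum_{e\in\mathrm{path}(\rho,v)}\xi_e \pmod q .$$
We measure what the spins on a finite set $W$ reveal about the root by the mutual information $I(\sigma_\rho;\sigma_W)$, in nats, and by
$$\Delta(T,W)=\mathbf E\sum_{x\in\mathbb Z_q}\big|\mathbf P(\sigma_\rho=x\mid\sigma_W)-1/q\big| .$$

For $q=2$, Evans, Kenyon, Peres and Schulman [7] showed that the threshold for reconstruction depends on $T$ only through its branching number $\mathrm{br}(T)$. On regular trees their threshold is the Kesten–Stigum bound [12]. Symmetry of the noise is not enough for this conclusion: it fails for the Potts channel whenever $q\ge5$ [21]. We show that it survives on large alphabets when the errors are made of local moves.

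A *lazy step* with parameter $p\in(0,1/2]$ equals $0$ with probability $1-p$, and each of $\pm1$ with probability $p/2$. Call the law of $\xi\in\mathbb Z_q$ *admissible* if it is a limit of laws of finite sums of independent lazy steps, with arbitrary parameters, and
$$\theta:=\mathbf E\cos(2\pi\xi/q)\in(0,1).$$
Then $\theta$ is the second largest eigenvalue of the channel. There are three basic examples.

1. A single lazy step, with $\theta=1-p(1-\cos(2\pi/q))$. For $q=2$ and $p<1/2$ this is the channel of [7].
2. Lazy random walk after any number of steps, or simple random walk in continuous time.
3. The *Villain clock model* with coupling $J>0$, where $\mathbf P(\xi=x)\propto\sum_{n\equiv x\ (\mathrm{mod}\ q)}e^{-Jn^2}$. See Section 2.2.

The noise may vary from edge to edge. Put $\Theta_v=\prod_{e\in\mathrm{path}(\rho,v)}\theta_e$. As in [7], give the edge $e$ from $v$ to its child $w$ the resistance
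$$R(e)=(1-\theta_e^2)\,\Theta_w^{-2}.$$
Write $\mathscr R$ for effective resistance, and let $\mathscr R(\rho\leftrightarrow\infty)=\sup_n\mathscr R(\rho\leftrightarrow T_n)$.

**Theorem 1.1.** *Let $q=2$ or $q\ge6$. Let $T$ be infinite, with admissible noise on every edge.*

(i) *If $\mathscr R(\rho\leftrightarrow\infty)<\infty$, then $\Delta(T,T_n)$ and $I(\sigma_\rho;\sigma_{T_n})$ are bounded away from $0$, and the tail field of the spins is nontrivial.*

(ii) *If $\mathscr R(\rho\leftrightarrow\infty)=\infty$, then both quantities tend to $0$, and the tail field is trivial.*

*In particular, if $\theta_e\equiv\theta$, then* (i) *applies when $\theta>\mathrm{br}(T)^{-1/2}$, and* (ii) *applies when $\theta<\mathrm{br}(T)^{-1/2}$.*

The case $q=2$ is due to [7] and, at criticality, to Pemantle and Peres [19]. The new case is $q\ge6$. Neither the degrees nor the noise levels need be bounded.

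Theorem 1.1 follows from two estimates that match up to a constant when the resistance is large. In both, $W$ is a finite nonempty set of vertices other than $\rho$. The first is an adaptation of the lower bound in [7].

**Theorem 1.2.** *For every $q\ge2$ and admissible noise,*
$$\min\{2\Delta(T,W),\ 4I(\sigma_\rho;\sigma_W)\}\ge\frac1{1+\mathscr R(\rho\leftrightarrow W)} .$$

**Theorem 1.3.** *Let $q=2$ or $q\ge6$, and put $\Lambda=200q^4$. For admissible noise,*
$$\tfrac12\Delta(T,W)^2\le I(\sigma_\rho;\sigma_W)\le\frac{\Lambda}{\mathscr R(\rho\leftrightarrow W)} .$$

The upper bound comes from an inequality on a single edge. Write $\langle\cdot\rangle$ for the average over $\mathbb Z_q$. A *density* is a function $f\ge0$ with $\langle f\rangle=1$, and its entropy is $\operatorname{Ent}f=\langle f\log f\rangle$. Let $Kf(x)=\mathbf Ef(x+\xi)$.

**Theorem 1.4.** *Let $q=2$ or $q\ge6$. For admissible noise and every density $f$,*
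$$\operatorname{Ent}Kf\le\frac{\theta^2\operatorname{Ent}f}{1+(1-\theta^2)\operatorname{Ent}f/\Lambda}.\tag{1}$$

The factor $\theta^2$ is optimal, as $f(x)=1+\varepsilon\cos(2\pi x/q)$ shows when $\varepsilon\to0$.

*Symmetric trees.* If $T$ is spherically symmetric and $\theta_e\equiv\theta$, then
$$\mathscr R(\rho\leftrightarrow T_n)=(1-\theta^2)\sum_{k=1}^n\frac{\theta^{-2k}}{|T_k|}.$$
So for $q\ge6$ and admissible noise, reconstruction on the $b$-ary tree is possible exactly when $b\theta^2>1$. When $b\theta^2=1$, the information at level $n$ has order $1/n$.

*Intervals.* Let $q=2N$ and identify $x$ with $-1-x$. The folded spins form a broadcast process on $\{0,\dots,N-1\}$ in which any step out of the interval is suppressed. This is the stepwise mutation model of genetics [15], restricted to $N$ alleles.

**Corollary 1.5.** *For every $N\ge3$, Theorems 1.1–1.3 hold for the folded spins, with $\Delta$ defined using the uniform law on $N$ points.*

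*Organization.* Section 2 describes earlier work and the Villain model. Section 3 derives Theorem 1.1 from the two resistance estimates. Section 4 lists the facts about information that we use. Theorems 1.2, 1.3 and 1.4 are proved in Sections 5, 6 and 7. Section 8 records what remains open.

## 2. Background

### 2.1. Exact thresholds

The binary symmetric channel on regular trees was settled by Bleher, Ruiz and Zagrebnov [1]. Borgs, Chayes, Mossel and Roch [2] treated nearly symmetric binary channels.

For the Potts channel, the Kesten–Stigum bound was shown to be exact at large degree for $q=3$ by Sly [21], and for $q=3,4$ by Mossel, Sly and Sohn [14]. Recent preprints remove the degree restriction on regular and Poisson trees, for three states [16] and for four ferromagnetic states [17]. A third gives a capacity criterion for the latter model on trees of bounded degree [18].

For clock models, reconstruction at low temperature is studied in [5]. We know of no earlier determination of the threshold for a lazy step or for the Villain model with $q\ge6$, even on the binary tree.

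### 2.2. The Villain model

The Villain model [22] gives a configuration the weight $\prod_{u\sim v}V(\sigma_v-\sigma_u)$, where $V(x)=\sum_{n\equiv x}e^{-Jn^2}$. On a tree, its free Gibbs state is the broadcast process of Example 3. With $y_j=e^{-(2j-1)J}$, Jacobi's triple product identity gives
$$\frac{\sum_n e^{-Jn^2}z^n}{\sum_n e^{-Jn^2}}=\prod_{j\ge1}\frac{1+y_j^2+y_j(z+z^{-1})}{(1+y_j)^2}.$$
The $j$th factor generates a lazy step with parameter $2y_j/(1+y_j)^2\le1/2$, and these parameters are summable. The noise is therefore admissible, with
$$\theta(J)=\frac{\sum_n e^{-Jn^2}\cos(2\pi n/q)}{\sum_n e^{-Jn^2}} .$$
Extremality of a Gibbs state is equivalent to triviality of its tail. Thus for $q\ge6$ the free state is extremal if $\theta(J)^2\,\mathrm{br}(T)<1$, and is not extremal if $\theta(J)^2\,\mathrm{br}(T)>1$.

### 2.3. Entropy contraction

It is known that a bound $\operatorname{Ent}Kf\le\eta\operatorname{Ent}f$ excludes reconstruction when $\eta\,\mathrm{br}(T)<1$. See Gu and Polyanskiy [11], and [8] for a symmetrized variant.

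The closest analytic result is the sharp logarithmic Sobolev inequality on the cycle. It is due to Chen and Sheu [3] for even length and to Frank and Ivanisvili [10] in general, and its stability is studied in [4]. It gives $\eta=\theta^2$ for the walk in *continuous* time, so for that example the threshold already follows from known results. The deduction integrates along a Markov semigroup. A lazy step on a cycle of length at least six belongs to no such semigroup, since it is irreducible but has vanishing transition probabilities. We work directly in discrete time, and use no logarithmic Sobolev inequality.

Two ideas are borrowed. Studying an extremal function goes back to Rothaus [20] and is used in [3]. Splitting off the first harmonic, to find a gain of fourth order, follows [9, 10].

## 3. The branching number and proof of Theorem 1.1

By Lyons [13], $\mathrm{br}(T)$ is the value of $\lambda$ that separates finite from infinite resistance to infinity when the edges at level $k$ have resistance $\lambda^k$. The resistance is finite for $\lambda<\mathrm{br}(T)$ and infinite for $\lambda>\mathrm{br}(T)$. Taking $\lambda=\theta^{-2}$ gives the last assertion of Theorem 1.1.

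*Proof of* (i). Theorem 1.2 gives the lower bounds. By the Markov property, conditioning $\sigma_\rho$ on $\sigma_{T_n}$ is the same as conditioning on all levels from $n$ onward. By reverse martingale convergence, $\sigma_\rho$ is not independent of the tail field. ∎

*Proof of* (ii). Theorem 1.3 shows that both quantities tend to $0$. Let $T(w)$ be the subtree of descendants of $w$, including $w$. Each $T(w)$ has infinite resistance to infinity, since otherwise $T$ would not. Fix $k$, and let $\sigma_{\le k}$ denote the spins up to level $k$. For $n>k$, Lemma 4.1(ii) below gives
$$I(\sigma_{\le k};\sigma_{T_n})\le\sum_{w\in T_k}I(\sigma_w;\sigma_{T_n\cap T(w)}).$$
The right side tends to $0$ by Theorem 1.3. So the tail field is independent of $\sigma_{\le k}$ for every $k$, and is trivial. ∎

## 4. Tools from information theory

Parts (i)–(iii) of the next lemma are standard [6]. Part (iv) follows from Bayes' rule and the symmetry of the noise.

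**Lemma 4.1.** *All random variables below take finitely many values.*

(i) *Applying functions to $X$ and $Y$ does not increase $I(X;Y)$.*

(ii) *If $Y_1,\dots,Y_k$ are independent given $X$, then $I(X;Y_1,\dots,Y_k)\le\sum_iI(X;Y_i)$.*

(iii) *If $X$ is uniform and $f_Y$ is its conditional density given $Y$, then $I(X;Y)=\mathbf E\operatorname{Ent}f_Y$. Also $\langle|f-1|\rangle^2\le2\operatorname{Ent}f$ for every density $f$.*

(iv) *Suppose $X$ is uniform and $X\to X+\xi\to Y$ is a Markov chain, with $\xi$ symmetric and independent of $X$. If $X+\xi$ has conditional density $f_Y$, then $X$ has conditional density $Kf_Y$.*

We also use the functions
$$F_\theta(u)=\frac{\theta^2u}{1+(1-\theta^2)u},\qquad 0\le u\le\infty .$$
They are increasing and concave, and $F_\theta\circ F_{\theta'}=F_{\theta\theta'}$. Inequality (1) says that $\operatorname{Ent}Kf/\Lambda\le F_\theta(\operatorname{Ent}f/\Lambda)$.

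## 5. The conductance lower bound: Proof of Theorem 1.2

We use the current-weighted estimator of [7]. Let $\psi(x)=\sqrt2\cos(\pi(2x+1)/q)$ if $q\ge3$, and $\psi(x)=(-1)^x$ if $q=2$. Then $\langle\psi\rangle=0$, $\langle\psi^2\rangle=1$, $|\psi|\le\sqrt2$ and $K\psi=\theta\psi$.

Discard the vertices of $W$ that have a proper ancestor in $W$. Let $\mu$ be the unit current flow from $\rho$ to $W$, and set
$$S=\sum_{v\in W}\mu(v)\psi(\sigma_v)/\Theta_v .$$
If $u$ is the last common ancestor of $v$ and $w$, then
$$\frac{\mathbf E[\psi(\sigma_v)\psi(\sigma_w)]}{\Theta_v\Theta_w}=\Theta_u^{-2}=1+\sum_{e\in\mathrm{path}(\rho,u)}R(e).$$
Hence $\mathbf E[S\psi(\sigma_\rho)]=1$ and
$$\mathbf ES^2=1+\sum_eR(e)\mu(e)^2=1+\mathscr R(\rho\leftrightarrow W).$$
For $Z=\mathbf E[\psi(\sigma_\rho)\mid\sigma_W]$, Cauchy–Schwarz gives $\mathbf EZ^2\ge1/\mathbf ES^2$.

Let $f$ be the conditional density of $\sigma_\rho$ given $\sigma_W$. Then $|Z|\le\sqrt2\min\{1,\langle|f-1|\rangle\}$. So $\mathbf EZ^2$ is at most $2\Delta(T,W)$, and by Lemma 4.1(iii) it is at most $4I(\sigma_\rho;\sigma_W)$. ∎

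## 6. The conductance upper bound: Proof of Theorem 1.3

The first inequality follows from Lemma 4.1(iii) and Jensen's inequality. For the second we compare two recursions, as in [19]. Put
$$i_v=\Lambda^{-1}I(\sigma_v;\sigma_{W\cap T(v)}),\qquad c_v=\frac{\Theta_v^{-2}}{\mathscr R(v\leftrightarrow W\cap T(v))}.$$
Here $c_v=\infty$ if $v\in W$, and $i_v=c_v=0$ if $T(v)$ misses $W$.

For $v\notin W$, the series and parallel laws give $c_v=\sum_wF_{\theta_{vw}}(c_w)$, where $w$ ranges over the children of $v$. Lemma 4.1(ii)–(iv), Theorem 1.4 and the concavity of $F_\theta$ give
$$i_v\le\sum_wF_{\theta_{vw}}(i_w).$$
Induction toward the root yields $i_\rho\le c_\rho$. ∎

*Proof of Corollary 1.5.* Folding does not increase mutual information or enlarge the tail field. This transfers the upper bounds and Theorem 1.1(ii). Since $\psi(-1-x)=\psi(x)$, the argument of Section 5 applies unchanged to the folded spins, and Theorem 1.1(i) follows as before. ∎

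## 7. The entropy inequality: Proof of Theorem 1.4

Inequality (1) is preserved by composition of channels, because $F_\theta\circ F_{\theta'}=F_{\theta\theta'}$. It is also preserved by limits. So it suffices to treat one lazy step with $p<1/2$.

For $q=2$, the density $1\pm s$ has entropy $H=\sum_{j\ge1}s^{2j}/(2j(2j-1))\le s^2$. Thus
$$\theta^2H-\operatorname{Ent}Kf\ge\theta^2(1-\theta^2)H^2/12,$$
which implies (1).

Now let $q\ge6$. We will test the equation for an extremal density against the second difference of its logarithm. This is a discrete analogue of the energy identity for the viscous Burgers equation. The test produces a function of two real variables, which we study first.

### 7.1. A function of two variables

Put $a=1-p$, $L(s)=\log\cosh s$ and $U(v)=p^{-1}\log(a+pe^v)$. Define
$$B(m,h)=h\,U(L(m)+h)-\frac12\int_{m-h}^{m+h}U(L(s))\,ds .$$
This function is even in $m$.

**Lemma 7.1.** *There is an odd $C^2$ function $Q$ such that $B(0,h)\ge h^2+Q(h)$ for all $h$, and for $k\ge0$,*
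$$0\le Q''(k)\le0.65,\qquad (2-3p)k-3k^2\le Q''(k)\le(2-3p)k .$$

*Proof.* Let $P(h)=B(0,h)$, so that $P(0)=P'(0)=0$. With $x=e^h$,
$$P''(h)=2U'(h)+hU''(h)-\frac{\sinh h}{a+p\cosh h}=2+hU''(h)+(1-2p)(x-1)Y,$$
where
$$U''(h)=\frac{ax}{(a+px)^2},\qquad Y=\frac{3x-1+2px(1-x)/(a+px)}{2x+p(1-x)^2}.$$
Let $k\ge0$. Since $Y>0$ for $x\ge1$, we have $P''(k)\ge2$. Since $a\ge p$, we have $U''(k)\ge U''(-k)$, and hence $U'(k)+U'(-k)\ge2$. It follows that $P''(k)+P''(-k)\ge4$.

Define the odd function $Q$ by $Q'(0)=0$ and $Q''(k)=\max\{0,2-P''(-k)\}$ for $k\ge0$. Then $P''\ge2+Q''$ everywhere, which proves the first assertion.

It remains to estimate
$$2-P''(-k)=kU''(-k)+(1-2p)(1-x)Y,\qquad x=e^{-k}.$$
We have $a+px\ge(1+x)/2\ge\sqrt x$. So $U''(-k)\le a$, and whenever $Y>0$,
$$Y\le Y_p:=\frac{3x-1}{2x}+2p\,\frac{1-x}{1+x}\le Y_{1/2}=1-\frac{(1-x)^2}{2x(1+x)}\le1 .$$
As $1-x\le k$, this gives $Q''(k)\le(2-3p)k$.

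Next, $Y_p$ is affine in $p$, and
$$(1-x)Y_0\le2-\sqrt3,\qquad \frac12-(1-x)Y_{1/2}=\frac{(1-2x)^2+x^3}{2x(1+x)}\ge0 .$$
Also $kU''(-k)\le k/(ae^k+2p)$. The last expression is convex in $p$. It is at most $1/e$ at $p=0$, and at most $1/2$ at $p=1/2$. Therefore
$$Q''(k)\le\frac{1-2p}e+p+(1-2p)\big[(1-2p)(2-\sqrt3)+p\big]\le0.636+0.192p-0.928p^2<0.65 .$$

The remaining lower bound is trivial for $k\ge2/3$. For smaller $k$ we have $x>1/3$, so $Y\ge(3x-1)/2$ and $(1-x)Y\ge k-2k^2$. Combine this with $U''(-k)\ge ax\ge a-k$. ∎

**Lemma 7.2.** *Let $(\kappa_0,g)$ be $(\sqrt3,\,0.23)$ or $(2.07,\,0.25)$. If $A>0$ and $M\ge\kappa_0A$, then for all $m$ and $h$,*
$$B(m,h)-B(0,h)\ge g\,\frac{\min(h^2,A^2)\,\min(m^2,M^2)}{\max(M,1.3)^2}.$$

*Proof.* Take $m\ge0$ and put $C=\cosh m$. Let $U_*$ and $B_*$ denote $U$ and $B$ for $p=1/2$. Pairing $m+s$ with $m-s$ in the integral gives
$$B_*(m,h)=2\int_0^h\log\frac{1+Ce^h}{C+\cosh s}\,ds .$$
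This is nondecreasing in $C$ for either sign of $h$. For general $p$,
$$\partial_mB=h\tanh m\;U'(L(m)+h)-\frac12\int_{L(m-h)}^{L(m+h)}U'(v)\,dv .$$
The ratio $U'/U_*'$ is nondecreasing and equals $1$ at $0$. Compare it, in both terms, with its value at $L(m+h)\ge0$. Since $L$ is $1$-Lipschitz, for either sign of $h$ we obtain
$$\partial_mB\ge (U'/U_*')(L(m+h))\,\partial_mB_*\ge\partial_mB_*\ge0.$$
It therefore suffices to bound $\Gamma(h)=B_*(m,h)-B_*(0,h)$, and we may assume $m\le M$.

Put
$$\vartheta=\frac{C-1}{C+\cosh h},\qquad \omega(h)=\frac{C-1}{C+e^{-h}},\qquad \beta(h)=\log\frac{1+e^h}2+\frac h{1+e^h}.$$
Then $\beta(0)=0$ and $\beta'(h)=1-h/(4\cosh^2(h/2))$. Differentiation gives
$$\Gamma'(h)-\frac{2h\,\omega(h)}{1+e^h}=2\log\Big(1+\vartheta\,\frac{e^h-1}2\Big)=-2\log\Big(1-\omega(h)\tanh\frac h2\Big).$$
We use $\log(1+\lambda y)\ge\lambda\log(1+y)$ for $\lambda\in[0,1]$ and $y\ge0$.

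For $h<0$, the last expression in the display gives $\Gamma'(h)\le2\omega(h)\beta(h)\le2h\,\omega(h)$.

For $h>0$, the middle expression and $\omega(h)\ge\vartheta$ give $\Gamma'(h)\ge2\vartheta\beta(h)$. Moreover $\beta'\ge\max(1-h/4,\,3/4)$, so
$$\beta(h)/h\ge1-\min(h/8,\,1/4)\ge1-\tfrac38(1-e^{-h}).$$
If $\omega(-h)\le1/4$, that is, if $C\le(4+e^h)/3$, then
$$\frac{\omega(-h)}\vartheta=1-\frac{\sinh h}{C+e^h}\le1-\tfrac38(1-e^{-h}).$$
Since $\vartheta$ increases with $C$, we conclude that $\Gamma'(h)\ge2h\min\{1/4,\omega(-h)\}$ for every $C$.

Integrating in both cases,
$$\Gamma(h)\ge k^2\min\Big\{\frac14,\ \frac{C-1}{C+e^k}\Big\}\qquad(0\le k\le|h|).\tag{2}$$

Let $m_*=\max(m,1.3)$. We claim that
$$\frac{C-1}{C+e^{m_*/\kappa_0}}\ge g\,\frac{m^2}{m_*^2}.\tag{3}$$
For $m\le1.3$, the bound $C-1\ge m^2/2+m^4/24$ reduces (3) to
$$\Big(\frac12+\frac{m^2}{24}\Big)\Big(\frac{1.69}g-m^2\Big)\ge1+e^{1.3/\kappa_0}.$$
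The left side decreases in $m$. At $m=1.3$ the two sides are $3.22\ldots$ and $3.11\ldots$ for the first pair of constants, and $2.89\ldots$ and $2.87\ldots$ for the second. For $m>1.3$, (3) persists because $(C-1)/(1+e^{m/\kappa_0})$ increases in $m$.

Apply (2) with $k=\min(|h|,A,m_*/\kappa_0)$. By (3), $\Gamma(h)\ge gk^2m^2/m_*^2$. Finally, $k/m_*\ge\min(|h|,A)/\max(M,1.3)$. ∎

### 7.2. Averaging over the cycle

Let $\|\cdot\|$ be the $L^2$ norm for the uniform measure on $\mathbb Z_q$. For $\varphi:\mathbb Z_q\to\mathbb R$, put
$$h(x)=\frac{\varphi(x+1)+\varphi(x-1)}2-\varphi(x),\qquad m(x)=\frac{\varphi(x+1)-\varphi(x-1)}2 .$$
Write $h=\ell+r$, where $\ell=A\cos t$ is the first harmonic, $A\ge0$ and $t=2\pi x/q+t_0$. Then $r$ is orthogonal to the constants and to the first harmonics. Set
$$\kappa=\cot\frac\pi q,\qquad \nu=\frac{\cot(2\pi/q)}{\kappa}=\frac{\cos(2\pi/q)}{1+\cos(2\pi/q)},\qquad \tau=\min\Big(1,\frac{\kappa A}{1.3}\Big).$$
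For $q\ge6$ we have $\kappa\ge\sqrt3$ and $1/3\le\nu<1/2$. For $q\ge7$ we have $\kappa\ge2.0765$ and $\nu\ge0.384$.

**Proposition 7.3.** *For $q\ge6$ and every $\varphi$,*
$$\langle B(m,h)-h^2\rangle+(1+\nu)\|r\|^2\ge0.0005\,\tau^2A^2+0.003\,\|r\|^2 .$$

*Proof.* By Lemma 7.1 and Taylor's theorem,
$$\langle B(0,h)-h^2\rangle\ge\langle Q(\ell)\rangle+\langle Q'(\ell)\,r\rangle-0.325\|r\|^2.\tag{4}$$
Since $B(m,h)\ge B(0,h)$, this settles the case $A=0$. Assume $A>0$.

*Step 1: the gain from $m$.* The linear map $h\mapsto m$ sends $\cos(jt+t_1)$ to $\cot(j\pi/q)\sin(jt+t_1)$. With $c=\cos t$ and $s=\sin t$, we can therefore write
$$h=A(c+\delta),\qquad m=\kappa A(s+\delta'),\qquad \delta=r/A,\qquad\|\delta'\|\le\nu\|r\|/A .$$
Let $[y]$ be the point of $[-1,1]$ nearest to $y$, and let $X=[c+\delta]\,[s+\delta']$. Take $g=0.23$ for even $q$ and $g=0.25$ for odd $q$. Lemma 7.2 with $M=\kappa A$, followed by completing the square, gives
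$$B(m,h)-B(0,h)\ge g\tau^2A^2X^2\ge\tau^2A^2\Big(0.3\,csX-\frac{0.0225}{g}c^2s^2\Big).\tag{5}$$

We next show that
$$csX\ge c^2s^2+cs^2\delta+c^2s\,\delta'-0.552\,\delta^2-0.891\,\delta'^2.\tag{6}$$
By symmetry, assume $c,s\ge0$. Put $\tilde\delta=[c+\delta]-c$. Then $|\tilde\delta|\le|\delta|$ and $\tilde\delta\ge\min(\delta,1-c)$. Since $s^2=(1-c)(1+c)$, it follows that
$$cs^2\tilde\delta\ge cs^2\delta-c(1+c)\delta^2/4 .$$
The analogous bound holds for $\tilde\delta'=[s+\delta']-s$, and $|\tilde\delta\tilde\delta'|\le\delta^2/4+\delta'^2$. Now (6) follows from
$$\frac{c+c^2+cs}4\le\frac{3+\sqrt2}8,\qquad\frac{s+s^2}4+cs\le\frac{3+\sqrt{17}}8 .$$

We have $\langle c^2s^2\rangle=1/8$, $4cs^2=\cos t-\cos3t$ and $4c^2s=\sin t+\sin3t$. Hence
$$\langle cs^2\delta+c^2s\,\delta'\rangle=-\frac{\zeta}{4A}\langle r\cos3t\rangle,\qquad\zeta=1-\frac{\cot(3\pi/q)}\kappa\in[0,1].$$
Put $V=Q'(\ell)-\langle Q'(\ell)\rangle-0.075\,\zeta\tau^2A\cos3t$. By (4)–(6), the left side of the proposition is at least
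$$\Big(0.0375-\frac{0.0225}{8g}\Big)\tau^2A^2+\langle Q(\ell)\rangle+\langle Vr\rangle+(0.5094+\nu-0.2673\nu^2)\|r\|^2 .$$
The last coefficient is at least $0.813$ for $q\ge6$, and at least $0.853$ for $q\ge7$. We keep $0.003\|r\|^2$ and complete the square in the rest. It then suffices to prove
$$\frac{\|V\|^2}{3.24}-\langle Q(\ell)\rangle\le0.0247\,\tau^2A^2\quad(q\text{ even}),\qquad\frac{\|V\|^2}{3.4}-\langle Q(\ell)\rangle\le0.0257\,\tau^2A^2\quad(q\text{ odd}).\tag{7}$$

*Step 2: the variance of $Q'(\ell)$.* By Lemma 7.1, $Q'(\ell)$ is a $1$-Lipschitz function of $\ell^2$ and a $0.65$-Lipschitz function of $|\ell|$. So
$$\operatorname{Var}Q'(\ell)\le\min\big\{A^4/8,\ \ 0.65^2A^2(\tfrac12-\langle|c|\rangle^2)\big\}.$$
Modulo $\pi$, the angles $t$ form $n$ equally spaced points, where $n=q/2$ for even $q$ and $n=q$ for odd $q$. As a function of $t_0$, $\langle|c|\rangle$ is concave between the values at which a term vanishes. Hence $\langle|c|\rangle\ge n^{-1}\cot(\pi/2n)$, and this bound increases with $n$.

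Use the first variance bound when $\tau<1$, so that $A=1.3\tau/\kappa$, and the second when $\tau=1$. This gives
$$\frac{\operatorname{Var}Q'(\ell)}{\tau^2A^2}\le\begin{cases}0.0705,& q\text{ even},\\ 0.0490,& q\text{ odd},\ \tau<1,\\ 0.0458,& q\text{ odd},\ \tau=1.\end{cases}\tag{8}$$

*Step 3: even $q$.* Translation by $q/2$ reverses the signs of $Q(\ell)$ and $\cos3t$, and fixes $Q'(\ell)$. So $\langle Q(\ell)\rangle=0$, and
$$\|V\|^2\le(0.0705+0.075^2)\tau^2A^2 .$$
This proves (7).

*Step 4: odd $q$.* Let $u_n$, $u_n'$ and $u_n''$ be the Fourier coefficients of $Q(A\cos y)$, $Q'(A\cos y)$ and $Q''(A\cos y)$ on the continuous circle. They are real and even in $n$. The $u_n$ vanish for even $n$, and the $u_n'$ vanish for odd $n$. Differentiation in $y$ gives, for $|n|\ge2$,
$$u_n'=\frac{A(u''_{n-1}-u''_{n+1})}{2n},\qquad u_n=\frac{A^2}4\Big(\frac{u''_{n-2}}{n(n-1)}-\frac{2u''_n}{n^2-1}+\frac{u''_{n+2}}{n(n+1)}\Big).$$

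Let $D$ be the distance from $Q''(A\cos y)$ to the multiples of $\cos y$, in the normalized $L^2$ norm of the circle. Then $\sum_{|n|\ge2}(u_n'')^2\le D^2$. Subtracting $0.325\cos y$ and using Lemma 7.1 gives
$$D\le0.65\,(9/8-2/\pi)^{1/2}<0.455 .$$
Subtracting $((2-3p)A-\frac32A^2)\cos y$ instead gives $D\le3A^2/\sqrt8$. Thus $D\le0.416\,\tau^2$ when $\tau<1$.

The lattice average $\langle Q(\ell)\rangle$ involves only the $u_{jq}$ with $j$ odd. The indices $jq$ and $jq\pm2$ are all distinct. For $|n|\ge7$, the squares of the three coefficients inside the parentheses in the formula for $u_n$ sum to at most $6.3/n^4$. By Cauchy–Schwarz,
$$|\langle Q(\ell)\rangle|\le\frac{A^2D}4\Big(\sum_{j\text{ odd}}\frac{6.3}{(jq)^4}\Big)^{1/2}\le0.0183\,A^2D .$$
Here and below $j$ takes both signs.

Similarly, $\langle Q'(\ell)\cos3t\rangle$ involves only the $u'_n$ with $n=3+jq$ and $j$ odd. The corresponding indices $|n|\pm1$ are distinct and at least $3$, and $\sum_{k\ge3}(u_k'')^2\le D^2/2$. So
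$$|\langle Q'(\ell)\cos3t\rangle|\le\frac{AD}2\Big(\sum_{j\text{ odd}}\frac1{(3+jq)^2}\Big)^{1/2}=\frac{AD}2\cdot\frac{\pi}{2q\cos(3\pi/2q)}\le0.144\,AD .$$
Since $\langle\cos^23t\rangle=1/2$, we obtain
$$\|V\|^2\le\operatorname{Var}Q'(\ell)+(0.0216D+0.0029)\,\tau^2A^2 .$$
By (8), the left side of (7) divided by $\tau^2A^2$ is at most
$$\frac{0.0490+0.0216\cdot0.416+0.0029}{3.4}+0.0183\cdot0.416<0.0256\qquad(\tau<1),$$
$$\frac{0.0458+0.0216\cdot0.455+0.0029}{3.4}+0.0183\cdot0.455<0.0256\qquad(\tau=1).$$
This proves (7). ∎

### 7.3. Extremal densities

Let $K$ be a lazy step with $p<1/2$. Its eigenvalues $\theta_j=1-p(1-\cos(2\pi j/q))$ are positive, and $\theta=\theta_1\ge3/4$. Put $z=1-\theta$ and
$$\Psi(f)=\operatorname{Ent}Kf-\theta^2\operatorname{Ent}f+\frac{2z}\Lambda(\operatorname{Ent}f)^2 .$$
Since $2z\ge1-\theta^2$ and $F_\theta(u)\ge\theta^2u-(1-\theta^2)u^2$, it suffices to show that $\Psi\le0$.

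Suppose not, and let $f$ maximize $\Psi$ on the compact set of densities. Then $H=\operatorname{Ent}f\in(0,\log q]$. Set
$$\eta=\theta^2-4zH/\Lambda .\tag{9}$$
We have $\eta>1/2$ and $1-\eta\le2.001z$.

*The maximizer is positive.* Otherwise choose $x$ with $f(x)=0<f(x+1)$, and let $f_\varepsilon=(1-\varepsilon)f+\varepsilon q\mathbf 1_{\{x\}}$. Among $x-1$, $x$ and $x+1$, the function $Kf$ can vanish only at $x-1$. Therefore, as $\varepsilon\to0$,
$$\Psi(f_\varepsilon)-\Psi(f)\ge(\eta-p/2)\,\varepsilon\log(1/\varepsilon)-O(\varepsilon).$$
The right side is positive for small $\varepsilon$, contradicting maximality.

*The equation.* Put $\varphi=\log f$, and define $h,m,A,r,\tau$ as in Section 7.2. Lagrange's condition is
$$K\log Kf=\eta\varphi+\text{const}.$$
Direct computation gives $\log Kf=\varphi+p\,U(L(m)+h)$ and $ph=(K-I)\varphi$. Hence
$$p\,U(L(m)+h)=(\eta K^{-1}-I)\varphi+\text{const}.$$
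Multiply by $h/p$ and average. The integral in the definition of $B$ telescopes around the cycle, since $m(x)+h(x)=m(x+1)-h(x+1)$. Parseval's identity therefore gives
$$\langle B(m,h)\rangle=\sum_{j\ne0}w_j|\hat h(j)|^2,\qquad w_j=\frac{\theta_j-\eta}{\theta_j(1-\theta_j)} .\tag{10}$$

For the first harmonic, $w_{\pm1}-1=(\theta^2-\eta)/(\theta z)$. For $j\ne0,\pm1$ we have $1-\theta_j\ge2z/(1-\nu)\ge3z$. So $\theta_j<\eta$, and
$$w_j\le\frac{1-\eta}{1-\theta_j}-1\le-\nu+0.0005 .$$
Since $\|h\|^2=A^2/2+\|r\|^2$, identity (10) and Proposition 7.3 give
$$\frac{\theta^2-\eta}{\theta z}\cdot\frac{A^2}2\ge0.0005\,(\tau^2A^2+\|r\|^2).$$
As $f$ is not constant, $h\ne0$, and this inequality forces $A>0$. Using $\tau\ge\min(1,A)$ and $\theta\ge3/4$, we get
$$\theta^2-\eta\ge0.00075\,z\min(1,\|h\|^2).\tag{11}$$

*The contradiction.* The increments $\varphi(x+1)-\varphi(x)$ sum to zero, and consecutive increments differ by $2h(x)$. So each has absolute value at most $q\|h\|$, and the oscillation of $\varphi$ is at most $q^2\|h\|/2$.

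Let $\operatorname{Var}_y$ denote variance under the law proportional to $e^{y\varphi}$. Then
$$H=\int_0^1y\operatorname{Var}_y(\varphi)\,dy\le\frac{q^4\|h\|^2}{32}.$$
Also $H\le\log q\le q^4/32$. Thus (11) gives $\theta^2-\eta\ge0.024\,zH/q^4$. But (9) says that $\theta^2-\eta=0.02\,zH/q^4$, and $zH>0$. This contradiction proves Theorem 1.4. ∎

## 8. Concluding remarks and unsolved problems

*Small cycles.* We prove nothing about nonreconstruction on $\mathbb Z_q$ for $q=3,4,5$. For $q=3$ a lazy step is a Potts channel, treated on regular trees in [16]. For $q=5$ we expect Theorem 1.4 to hold, but the estimates of Section 7.2 are not strong enough.

*The cosine interaction.* The clock model with weights $e^{J\cos(2\pi x/q)}$ is not covered by our results. Does it satisfy $\operatorname{Ent}Kf\le\theta^2\operatorname{Ent}f$ for all $q\ge5$ and all $J>0$?

*The constant.* We have not tried to optimize $\Lambda$. Can it be taken independent of $q$?
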